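\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Hk}{\mathcal{H}^k}
\newcommand{\mr}{\mathcal{M}_r}
\newcommand{\mq}{\mathcal{M}_q}
\DeclareMathOperator{\MCS}{MCS}
\DeclareMathOperator{\JSD}{JSD}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]

\title{A Direct Proof of the Minimal Common Support Theorem\\ for Generative Adversarial Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a direct proof of the theorem of Lui, Cao, Gazeau and Zhang that a Jensen-Shannon divergence of at most $\alpha<\log 2$ forces the generated manifold to share a definite amount of volume with the data manifold. We apply $\log(1+u)\le u$ to each of the two terms of the divergence and integrate. The proof needs no limiting argument and no result from information theory. It also gives an explicit lower bound on the shared volume, of the optimal order as $\alpha\to\log 2$, and shows that the data density need not be bounded.
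\end{abstract}

\section{Introduction}

Generative models are often trained on data that lie on a low dimensional manifold $\mr$. A model can produce points of $\mr$ only where its own support $\mq$ meets $\mr$, so one would like to know which training objectives make the two sets overlap. For the Jensen-Shannon divergence (JSD), the objective behind Generative Adversarial Networks (GANs) \citep{gan}, \citet{ab} observed that manifolds in general position give the maximal value $\log 2$. The main theorem of \citet[Theorem 3.1]{lui} is a uniform statement: over \emph{all} models with $\JSD\le\alpha<\log2$, the volume of $\mr\cap\mq$ is bounded away from zero.

The difficulty is that the model density has no upper bound, so it may concentrate on smaller and smaller sets. \citet{lui} handle this by contradiction along a minimizing sequence. They separate large from small values of the model density, split the divergence into five terms, use Jensen's inequality twice and extract a diagonal subsequence. No explicit constant results.

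Shorter proofs can be assembled from general inequalities, and these are the closest earlier work. Put $\delta=\log2-\alpha$, and let $P_e$ be the Bayes error for telling data from model with equal priors. It is at most half the data mass of $\mr\cap\mq$. \citet{lin} proves $P_e\ge\frac14(\delta/\log2)^2$, using a separately established square root bound on the binary entropy $h$ and the Cauchy-Schwarz inequality. The binary Fano inequality $\delta\le h(P_e)$ is sharper; see \citet{bh} and \citet[Proposition 3]{sason} for its form in terms of JSD. One can also apply the data processing inequality to the event $\mq$. These last two routes reduce to a two-point space by convexity and Jensen's inequality, and then need the behaviour of an entropy function near zero.

Our proof does without these intermediate results. We bound the integrand by a \emph{linear} function of the two densities, in which the model density has a small coefficient. After integration only the total mass of the model appears, so its concentration does not matter. Bounding a logarithm by a tangent line is a classical device, which underlies Gibbs' inequality and the variational bounds on divergences in \citet{nwj} and \citet{fgan}. What we contribute is a choice of linear bound that proves the theorem in one integration.

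\section{Preliminaries and Definitions}

Logarithms are natural, and $\Hk$ is $k$-dimensional Hausdorff measure on $\R^n$, written $\mathcal{L}^k$ in \citet{lui}. The support of a Borel probability measure is the smallest closed set of full measure. The data distribution $\PP_r$ has support $\mr$, and a model $\QQ$ has support $\mq$. We write $\QQ+v$ for the translate of $\QQ$ by $v\in\R^n$.

Let $p$ and $q$ be densities of $\PP_r$ and $\QQ$ with respect to $\mu=\PP_r+\QQ$, chosen to be finite and to vanish outside $\mr$ and $\mq$ respectively. By definition,
\[
2\JSD(\PP_r,\QQ)=\int_{\{p>0\}}p\log\frac{2p}{p+q}\,d\mu+\int_{\{q>0\}}q\log\frac{2q}{p+q}\,d\mu .
\]
Take $\log 2$ out of each integral. What remains vanishes outside $E=\{p>0,\ q>0\}\subset\mr\cap\mq$, so the definition reads
\begin{equation}\label{eq:def}
2\log2-2\JSD(\PP_r,\QQ)=\int_E\Big[p\log\Big(1+\frac qp\Big)+q\log\Big(1+\frac pq\Big)\Big]d\mu .
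\end{equation}

For $1\le s<\infty$, the Wasserstein distance $W_s(\PP_r,\QQ)$ is the infimum of $(\mathbb{E}\|X-Y\|^s)^{1/s}$ over all couplings of $X\sim\PP_r$ and $Y\sim\QQ$.

\section{Sample Quality}

We use the setting of \citet{lui}, in which a sample counts as realistic when it lies on $\mr$.

\medskip\noindent
\textbf{Assumption A}: $\mr$ and $\mq$ are compact smooth submanifolds of $\R^n$, of dimension $k<n$ and of positive $\Hk$ measure.\footnote{We allow a boundary. The results of this section hold, with the same proofs, if boundaries are excluded.}

\medskip\noindent
\textbf{Assumption B}: $\PP_r$ and $\QQ$ give no mass to $\Hk$-null sets. We denote by $p_r$ the density of $\PP_r$ with respect to $\Hk$ on $\mr$.

\begin{definition}[Minimal common support; \citealp{lui}]
Fix $\PP_r$ and $\alpha\in[0,\log2]$. With $\QQ$ ranging over the models that satisfy Assumptions A and B, set
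\[
\MCS^\alpha(\PP_r)=\inf\{\Hk(\mr\cap\mq):\ \JSD(\PP_r,\QQ)\le\alpha\}.
\]
\end{definition}

This quantity is non-increasing in $\alpha$, because the infimum runs over a growing set. For $0\le\alpha<\log2$ we write
\[
\delta=\log2-\alpha\in(0,1),\qquad c_\alpha=\frac{\delta}{1+\log(1/\delta)}>0 .
\]
Here is the theorem of \citet{lui}, with an explicit constant added. All proofs are in Section~\ref{sec:proofs}.

\begin{theorem}\label{thm:main}
Suppose Assumptions A and B hold and $p_r\le N<\infty$. Then $\MCS^\alpha(\PP_r)\ge c_\alpha/N>0$ for every $\alpha\in[0,\log2)$, and $\MCS^{\log2}(\PP_r)=0$.
\end{theorem}

The proof bounds a probability before it bounds a volume. It therefore also tells us how often the model produces a realistic sample, and it lets us drop the bound on $p_r$.

\begin{corollary}\label{cor:main}
Suppose Assumptions A and B hold, with $p_r$ possibly unbounded, and let $\alpha\in[0,\log2)$. Every $\QQ$ with $\JSD(\PP_r,\QQ)\le\alpha$ satisfies $\PP_r(\mq)\ge c_\alpha$ and $\QQ(\mr)\ge c_\alpha$. Moreover, $\MCS^\alpha(\PP_r)>0$.
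\end{corollary}

\citet[Theorem 3.2]{lui} contrast their theorem with the next one, which says that a small Wasserstein distance guarantees no overlap. We keep their idea of translating the model slightly, which also appears in \citet{ab}. In place of transversality theory we use a standard averaging identity.

\begin{theorem}\label{thm:W}
Fix $\PP_r$ and $\epsilon>0$. Under Assumption A, let $\Gamma$ be the set of models with $W_s(\PP_r,\QQ)<\epsilon$. The members of $\Gamma$ with $\Hk(\mr\cap\mq)=0$ are $W_s$-dense in $\Gamma$.
\end{theorem}

\section{Sample Diversity}

By Corollary~\ref{cor:main}, a model at level $\alpha$ covers at least a fraction $c_\alpha$ of the data. A model that collapses onto a small piece of $\mr$ shows that, near $\log 2$, this guarantee cannot be improved by more than a constant factor.

\begin{proposition}\label{prp:sharp}
Let $\PP_r$ be uniform on a flat closed $k$-ball of volume $1/N$, where $1\le k<n$. As $\alpha\uparrow\log2$,
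\[
c_\alpha/N\le\MCS^\alpha(\PP_r)\le(2+o(1))\,c_\alpha/N .
\]
\end{proposition}

The optimal order is thus $\delta/\log(1/\delta)$. Lin's inequality gives only order $\delta^2$. The Fano and data processing routes give the optimal order and also recover the asymptotic factor $2$, which we give up in exchange for a more elementary argument and a closed formula.

\section{Discussions and Future Work}

The inequality $\PP_r(\mq)\ge c_\alpha$ uses no geometry: its proof applies to any two Borel probability measures on $\R^n$. The assumptions on $\PP_r$ enter the lower bound only when mass is converted into volume.

All of this concerns the exact divergence. \citet{lui} also ask what remains true for a discriminator of finite capacity trained on finitely many samples, and we do not settle that question. Such a discriminator may be unable to tell a manifold from a small translate of it, so neighbourhoods of the supports seem the natural objects to study.

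\bigskip
\begin{center}\Large\bf Supplementary Materials\end{center}

\section{Proofs}\label{sec:proofs}

\begin{theorem}[Theorem~\ref{thm:main}, restated]
Under Assumptions A and B with $p_r\le N$, we have $\MCS^\alpha(\PP_r)\ge c_\alpha/N$ for $\alpha\in[0,\log2)$, and $\MCS^{\log2}(\PP_r)=0$.
\end{theorem}

\begin{proof}
Let $\JSD(\PP_r,\QQ)\le\alpha=\log2-\delta$ with $0<\delta\le\log 2<1$. Since $\log(1+u)\le u$, on $E$ we have
\[
p\log\Big(1+\frac qp\Big)\le p\log\frac{1+\delta q/p}{\delta}\le\delta q+p\log\frac1\delta,
\qquad
q\log\Big(1+\frac pq\Big)\le p .
\]
Insert these in \eqref{eq:def} and use $\QQ(E)\le1$:
\begin{equation}\label{eq:mass}
2\delta\le\delta+\Big(1+\log\frac1\delta\Big)\PP_r(E),
\qquad\text{that is,}\qquad \PP_r(E)\ge c_\alpha .
\end{equation}
As $\PP_r(E)\le N\,\Hk(\mr\cap\mq)$, the first claim follows.

For $\alpha=\log2$, take $\QQ=\PP_r+v$ with $\|v\|$ larger than the diameter of $\mr$. This model satisfies both assumptions and has $\mr\cap\mq=\emptyset$, and \eqref{eq:def} gives $\JSD(\PP_r,\QQ)=\log2$.
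\end{proof}

The main theorem is now proved. The remaining proofs concern the additional statements.

\begin{corollary}[Corollary~\ref{cor:main}, restated]
Under Assumptions A and B alone, $\JSD(\PP_r,\QQ)\le\alpha<\log2$ implies $\PP_r(\mq)\ge c_\alpha$ and $\QQ(\mr)\ge c_\alpha$. Moreover, $\MCS^\alpha(\PP_r)>0$.
\end{corollary}

\begin{proof}
Inequality \eqref{eq:mass} did not use the bound on $p_r$, and \eqref{eq:def} is symmetric in the two measures. Hence both $\PP_r(E)$ and $\QQ(E)$ are at least $c_\alpha$. Since $p_r$ is finite almost everywhere, we can choose $N>0$, depending only on $\PP_r$ and $\alpha$, with $\PP_r(p_r>N)\le c_\alpha/2$. Then
\[
c_\alpha\le\PP_r(E)\le N\,\Hk(\mr\cap\mq)+c_\alpha/2,
\]
so $\MCS^\alpha(\PP_r)\ge c_\alpha/(2N)$.
\end{proof}

\begin{theorem}[Theorem~\ref{thm:W}, restated]
Under Assumption A, the members of $\Gamma=\{\QQ:W_s(\PP_r,\QQ)<\epsilon\}$ with $\Hk(\mr\cap\mq)=0$ are $W_s$-dense in $\Gamma$.
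\end{theorem}

\begin{proof}
Fix $\QQ\in\Gamma$. A compact $k$-dimensional submanifold has finite $\Hk$ measure and, since $k<n$, zero Lebesgue measure $\mathcal{L}^n$. Tonelli's theorem, applied to the closed set $\{(x,v):x\in\mr,\ x-v\in\mq\}$, gives
\[
\int_{\R^n}\Hk\big(\mr\cap(\mq+v)\big)\,dv=\int_{\mr}\mathcal{L}^n(x-\mq)\,d\Hk(x)=0 .
\]
So there are arbitrarily small $v$ for which the support of $\QQ+v$ meets $\mr$ in an $\Hk$-null set. The coupling $(Y,Y+v)$ shows that $W_s(\QQ,\QQ+v)\le\|v\|$. By the triangle inequality, $\QQ+v\in\Gamma$ once $\|v\|<\epsilon-W_s(\PP_r,\QQ)$.
\end{proof}

\begin{proposition}[Proposition~\ref{prp:sharp}, restated]
If $\PP_r$ is uniform on a flat closed $k$-ball of volume $1/N$, with $1\le k<n$, then $c_\alpha/N\le\MCS^\alpha(\PP_r)\le(2+o(1))\,c_\alpha/N$ as $\alpha\uparrow\log2$.
\end{proposition}

\begin{proof}
The lower bound is Theorem~\ref{thm:main}. For $0<t\le1$, let $\QQ$ be uniform on the concentric ball of volume $t/N$, and put $\alpha=\JSD(\PP_r,\QQ)$. Then $\PP_r(E)=t$, $\QQ(E)=1$, and $p/q=t$ almost everywhere on $E$. By \eqref{eq:def},
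\[
2\delta=t\log(1+1/t)+\log(1+t).
\]
The right side has derivative $\log(1+1/t)>0$ and maps $(0,1]$ onto $(0,2\log2]$. So every $\alpha\in[0,\log2)$ occurs, and $t\to0$ as $\alpha\uparrow\log2$. In this limit $2\delta\sim t\log(1/t)$, hence $1+\log(1/\delta)\sim\log(1/t)$ and $c_\alpha\sim t/2$. The claim follows from $\MCS^\alpha(\PP_r)\le t/N$.
\end{proof}

\end{document}
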